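# Polynomial-time learning of Gaussian-entanglable unitaries with bounded vacuum noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian-entanglable unitary consists of an interferometer, a single-mode gate on each of $m$ modes, and a general Gaussian unitary. A recent protocol learns such processes from $\mathrm{poly}(m)$ queries, but it searches an exponentially large net of interferometers. We remove the search. Assume that the squeezing is polynomially bounded, and that the gates and their inverses increase the fourth moment of the photon number at most polynomially. Then coherent probes, Gaussian operations and heterodyne detection reconstruct the circuit in time $\mathrm{poly}(m,E,1/\epsilon)\,e^{O(\nu^2)}$. Here $\epsilon$ is the diamond-norm error at energy $E$ per mode, and $\nu$ is the largest symplectic eigenvalue of the output for vacuum input. No genericity, spectral gap or lower bound on non-Gaussianity is needed. The time is polynomial for number-conserving gates, for cubic phase gates of bounded strength, and whenever $\nu=O(\sqrt{\log m})$. Under one further moment bound, inverse queries remove the dependence on $\nu$. For number-conserving gates we also learn circuits with an active input layer, in polynomial time and with forward queries only. The main tool is a finite-error activation theorem, which limits how well a single-mode unitary can imitate Gaussian noise. Its exponent $\nu^2$ is optimal.

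---

Characterizing a quantum device requires both collecting data and turning those data into a model. For optical devices, the natural experiment sends in laser light and records field quadratures [1]. On $m$ modes, the amount of data needed for an unstructured state or process grows exponentially [2,3]. Gaussian unitaries avoid this cost and can be reconstructed efficiently [4].

Zhao and Zhuang [3] identified a much larger family with polynomial query complexity. These *Gaussian-entanglable unitaries* may carry a non-Gaussian gate on every mode. Their protocol builds on the tomography of Gaussian-entanglable states [5]. A Williamson decomposition removes the squeezing, and when symplectic eigenvalues coincide, the remaining interferometer is found by testing every element of an exponentially large net. The guarantee therefore concerns queries and not time. It is also derived in a first-order error model, in which each stage treats the earlier ones as exact. Ref. [3] leaves open a finite-error version of its activation theorem and the extension to active input layers. Time-efficient algorithms are known for Fock states under Gaussian unitaries [6], and for qubit analogues in which Clifford circuits hide a product structure [7,8].

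There is a reason to doubt that the search can be avoided. Finding the hidden modes is a form of independent component analysis, where the standard algorithms need a low-order cumulant bounded away from zero [9,10]. When a source imitates the moments of a Gaussian, finding its direction is hard for statistical-query algorithms [11], and in some cases under lattice assumptions [12]. An arbitrary gate can turn the vacuum into a state with such moments.

In this work, we show that a unitary gate cannot keep up this imitation on all coherent inputs, unless the noise it imitates is strong. Gaussian noise needs an environment, and a single mode has too few low-energy states to hold both the signal and that environment. This gives an activation theorem with finite errors, in which the first four moments detect non-Gaussianity. We use those moments to lift the degeneracies of the covariance matrix, so that one Williamson decomposition replaces the search. A separate convex program removes an active input layer when the gates conserve photon number. All errors are propagated in full.

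## Results

We consider an unknown unitary

$$U=U_S\Big(\bigotimes_{j=1}^m W_j\Big)U_O, \tag{1}$$

where $U_O$ is passive, $U_S$ is Gaussian with symplectic matrix $S$, and each $W_j$ acts on one mode. The error is measured in the diamond norm $\|\cdot\|_\diamond^{mE}$, restricted to inputs of mean total energy at most $mE$.

Fix an integer $\sigma\ge2$ and let $\Gamma\ge2$. We call a single-mode unitary $W$ *$(\Gamma,\sigma)$-tame* if

$$\|(\hat n+1)^2\,W^{\pm1}|n\rangle\|\le\Gamma(n+1)^\sigma\qquad\text{for all }n\ge0. \tag{2}$$

Examples include every gate $e^{i\varphi(\hat n)}$, every polynomial phase gate of bounded degree, and every gate on finitely many Fock levels. Constants and polynomials below may depend on $\sigma$.

Covariance matrices are normalized so that the vacuum has $V=I/2$. The *vacuum noise* of $U$ is the largest symplectic eigenvalue of the covariance matrix of $U|0\rangle$. It does not depend on $S$ or $O$, and it exceeds the largest mean photon number of the states $W_j|0\rangle$ by at most $1/2$.

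The *cost* of a protocol is the largest of four quantities: its number of queries, the mean photon number of its probes, the squeezing factors it applies, and its classical running time. The learner knows the bounds appearing in each theorem.

### A. Gaussian-entanglable unitaries

**Theorem 1 (Time-efficient learning).** *Let $U$ have the form (1), with $\|S\|\le\Gamma$, with $(\Gamma,\sigma)$-tame gates, and with vacuum noise at most $\nu$. Let $E\ge1/2$ and $\epsilon,\delta\in(0,1)$.*

*(a) A forward-only protocol using coherent probes, Gaussian unitaries on the output and heterodyne detection returns a circuit $\widetilde U$ of the form (1) such that*

$$\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}\le\epsilon$$

*with probability at least $1-\delta$. Its cost is*

$$\mathrm{poly}(m,\Gamma,E,1/\epsilon,1/\delta)\;e^{O(\nu^2)}.$$

*(b) If $U^\dagger$ can also be queried, and $\|(\hat n+1)^{\sigma+2}W_j|0\rangle\|\le\Gamma$ for all $j$, the same holds without the factor $e^{O(\nu^2)}$.*

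Gates that map the vacuum to a Gaussian state have $\nu=1/2$, however strongly they act elsewhere. The cubic gate $e^{i\gamma q^3}$ has $\nu^2=(1+9\gamma^2)/4$. Gates that exchange $|0\rangle$ and $|1\rangle$ have $\nu=3/2$, and in this case $U|0\rangle$ can be a boson-sampling state [13].

To describe the protocol, write $|x\rangle$ for the coherent state with quadrature means $x\in\mathbb R^{2m}$. For the output $U|x\rangle$, let $J(x)$ be the Jacobian of the mean with respect to $x$. Let $V(x)$ be its covariance matrix, and let $\kappa_n(x;\xi)$ be the $n$th cumulant of the quadrature $\xi\cdot r$.

1. *Moment estimation.* For random $x$ and $\xi$, estimate from heterodyne data the four matrices

$$\big(J(x)-J(0)\big)\big(J(x)-J(0)\big)^{T},\quad V(x)-V(0),\quad \nabla_\xi^2\kappa_3(x;\xi),\quad \nabla_\xi^2\kappa_4(x;\xi). \tag{3}$$

   Each has the form $S(\bigoplus_jF_j)S^T$ with symmetric $2\times2$ blocks. In case (b), also estimate

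$$J(0)\big(V^{e}(\xi)-I/2\big)J(0)^T, \tag{4}$$

   where $V^e(\xi)$ is the covariance matrix of the echo $U^\dagger e^{i\xi\cdot r}U|0\rangle$.

2. *Lifting the degeneracy.* Add a very small random combination of these matrices to $V(0)$. Compute a Williamson decomposition $\widetilde S\widetilde\Lambda\widetilde S^T$ of the sum.

3. *Reconstruction.* Apply $U_{\widetilde S}^\dagger$ to further outputs. For Gaussian-distributed probes, estimate the average state of each mode and its correlation with the probe amplitudes. These operators determine the gates and the interferometer.

Step 2 need not separate all modes. We prove that every gate it fails to isolate is nearly Gaussian, so the unresolved mixing can be moved into the input interferometer. This is why no gap assumption appears.

### B. Active input layers

If the input layer contains squeezing, a coherent probe reaches the gates as an entangled state, and the matrices (3) lose their block structure. We overcome this for number-conserving gates. These include the Kerr layer of a continuous-variable neural network [14]. The *size* of a Gaussian unitary is the larger of the norms of its symplectic matrix and its displacement.

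**Theorem 2 (Active input layers).** *Let $U=G_2\big(\bigotimes_je^{i\varphi_j(\hat n_j)}\big)G_1$, where $G_1,G_2$ are Gaussian unitaries of size at most $\Gamma$ and the real functions $\varphi_j$ are arbitrary. A forward-only protocol using Gaussian probes and Gaussian measurements returns a circuit $\widetilde U$, consisting of single-mode gates between two Gaussian unitaries, with $\|\mathcal U-\widetilde{\mathcal U}\|_\diamond^{mE}\le\epsilon$. It succeeds with probability at least $1-\delta$ and has cost $\mathrm{poly}(m,\Gamma,E,1/\epsilon,1/\delta)$.*

The protocol looks for a positive quadratic Hamiltonian that $U$ maps approximately to another quadratic observable. This is a convex problem, in the spirit of methods that find Hamiltonians or conservation laws in the kernel of a correlation matrix [15,16]. The ground state of any sufficiently accurate solution can replace the vacuum, and Theorem 1 then applies with $\nu\le1$.

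### C. A structural result beyond running time

The activation theorem of Ref. [3] says that a non-Gaussian unitary has a non-Gaussian output on almost every coherent input. It does not bound the size of the effect or the order of the moment that reveals it. For one mode, we bound both.

**Theorem 3 (Finite-error activation, informal).** *Let a tame single-mode unitary have vacuum noise $\nu$. Suppose that, on a polynomially large disk of coherent inputs, its mean response and its cumulants up to fourth order match those of a possibly noisy Gaussian channel to accuracy $e^{-O(\nu^2)}/\mathrm{poly}$. Then it is close to a Gaussian unitary.*

The precise statement is Theorem 4 in Methods. Proposition 5 shows that the exponent $\nu^2$ cannot be improved.

## Discussion

A bosonic process can be non-Gaussian on every mode and strongly entangling, and still be reconstructed in polynomial time without any genericity assumption. What makes this possible is that the outputs for different probes all come from one unitary. A single output state can have Gaussian low-order moments and be far from Gaussian. A whole disk of outputs can do so only at large vacuum noise.

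Our guarantees do not contain those of Ref. [3]. We assume higher moments and an energy bound on $W_j^\dagger$, and our cost is polynomial in $1/\delta$ rather than in $\log(1/\delta)$. The degrees of our polynomials are large and have not been optimized.

Two questions remain open. Proposition 5 shows that the factor $e^{O(\nu^2)}$ is inherent in the data (3), but it is not a lower bound for all forward-only protocols. We also do not know whether Theorem 2 extends to all tame gates.

## Methods

**Preliminary.** The quadratures $r=(q_1,p_1,\dots,q_m,p_m)$ satisfy $[r_a,r_b]=i\Omega_{ab}$, and $U_S^\dagger rU_S=Sr$. We identify an orthogonal symplectic matrix with the corresponding $m\times m$ unitary. A point $y\in\mathbb R^2$ has complex amplitude $(y_1+iy_2)/\sqrt2$.

Let $\Pi_N$ project onto total photon number at most $N$, and set

$$\mathrm{dist}_N(U,U')=\min_{\phi}\|(U-e^{i\phi}U')\Pi_N\|.$$

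This satisfies the triangle inequality and is subadditive over tensor factors. It is invariant under a common unitary on the left and under a common passive unitary on the right.

The single-mode thermal state with mean photon number $N$ is $\tau=\sum_n\tau_n|n\rangle\langle n|$, where $\tau_n=N^n/(N+1)^{n+1}$. It is the average of $|y\rangle\langle y|$ over $y\sim\mathcal N(0,NI)$, and

$$\tau_n\ge\frac1{e(N+1)}\qquad(n\le N). \tag{5}$$

Matrix decompositions are computed to a precision far below all tolerances, which takes polynomial time.

**Finite-error activation theorem.** For a single-mode unitary $W$, let $\mu(y)$, $V(y)$ and $\kappa_n(y;\zeta)$ be the mean, covariance matrix and quadrature cumulants of $W|y\rangle$. Let $L(y)=\partial\mu/\partial y$, and define

$$\Delta_R=\max_{|y|\le R,\ |\zeta|=1}\max\big\{\|L(y)-L(0)\|,\ \|V(y)-V(0)\|,\ |\kappa_3(y;\zeta)|,\ |\kappa_4(y;\zeta)|\big\}.$$

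The same expression vanishes for every Gaussian channel. With $V^e(\zeta)$ the covariance matrix of $W^\dagger e^{i\zeta\cdot r}W|0\rangle$, define also

$$\Delta^e=\max_{|\zeta|\le1/\Gamma}\|L(0)(V^e(\zeta)-I/2)L(0)^T\|.$$

**Theorem 4 (Finite-error activation).** *There is a constant $c=c(\sigma)$ with the following property. Let $W$ be $(\Gamma,\sigma)$-tame, with $\det V(0)\le\nu^2$. Let $N\ge1$, $\eta\in(0,1)$, $Z=\Gamma N/\eta$ and $R=Z^c$. Assume either*

*(a) $\Delta_R\le(Ze^{\nu^2})^{-c^2}$, or*

*(b) $\|(\hat n+1)^{\sigma+2}W|0\rangle\|\le\Gamma$ and $\Delta_R+\Delta^e\le Z^{-c^2}$.*

*Then there is a Gaussian unitary $G$ of size $\mathrm{poly}(\Gamma)$, with symplectic matrix $L_0$, such that*

$$\mathrm{dist}_N(W,G)\le\eta,\qquad\|V(0)-L_0L_0^T/2\|\le\eta.$$

The proof is in Supplemental Note II. If $W$ imitated a noisy Gaussian channel, then $K$ Fock inputs would yield $2K$ almost orthonormal output vectors, one set for each of two states of the imitated environment. Their energy would be too low for a single oscillator. The argument is reminiscent of Landau's dimension counts for sampling and interpolation [17].

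**Proposition 5 (Optimality of the exponent).** *The gate $W=\exp\big(\tfrac{2i}{\sqrt3}\cos Kq\big)$ is $(O(K^4),2)$-tame. As $K\to\infty$, it satisfies*

$$\det V(0)=K^2/3+O(1),\qquad\Delta_R\le\mathrm{poly}(K,R)\,e^{-K^2/4}.$$

*For large $K$, every Gaussian unitary $G$ has $\mathrm{dist}_N(W,G)\ge1/10$ for all $N$.*

**Learning the output layer.** Steps 1 and 2 need not recover $S$ itself. They recover the output layer of a nearby circuit.

**Proposition 6 (Output layer).** *Under the hypotheses of Theorem 1, let $N\ge1$ and $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, steps 1 and 2 return a symplectic $\widetilde S$ of norm $\mathrm{poly}(\Gamma)$ for which some circuit*

$$U^\circ=U_{\widetilde S}\Big(\bigotimes_jW_j^\circ\Big)U_{O^\circ}$$

*satisfies $\mathrm{dist}_N(U,U^\circ)\le\eta$. Here $U_{O^\circ}$ is passive and the gates are $(\Gamma_1,\sigma+1)$-tame, with $\Gamma_1=\mathrm{poly}(m,\Gamma)$. The cost is $\mathrm{poly}(m,\Gamma,N,1/\eta,1/\delta)\,e^{O(\nu^2)}$, without the last factor in case (b).*

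**Learning the remaining layers.**

**Proposition 7 (Gates and interferometer).** *Given $m,\Gamma_1,N,\eta,\delta$, there are $N'\ge N$ and $\eta'\le\eta$, with $N'$ and $1/\eta'$ polynomial in $m,\Gamma_1,N,1/\eta,1/\delta$, such that the following holds. Suppose that $\widetilde S$ is known and that $\mathrm{dist}_{N'}(U,U^\circ)\le\eta'$ for a circuit $U^\circ$ as above. Then step 3 returns, at polynomial cost and with probability at least $1-\delta$, a circuit $\widetilde U$ of the form (1) with $\mathrm{dist}_N(\widetilde U,U^\circ)\le\eta$.*

Both propositions are proved in Supplemental Note III. Theorem 2 is proved in Supplemental Note IV.

*Proof of Theorem 1.* Take $N=\lceil64mE/\epsilon^2\rceil$ and $\eta=\epsilon/8$. Since $\Gamma_1$ depends only on $m$ and $\Gamma$, we can first fix $N'$ and $\eta'$ by Proposition 7 and then apply Proposition 6 with these parameters. Allow each stage failure probability $\delta/2$. On success, $\mathrm{dist}_N(U,\widetilde U)\le\epsilon/4$, and Lemma S1(c) bounds the diamond-norm error by $\epsilon$. ∎

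# Supplemental information

## Supplemental Note I: Preliminary

We use three standard results.

- **Carbery–Wright inequality [18].** A nonzero real polynomial $f$ of degree at most two in independent standard Gaussians satisfies $\Pr[|f|\le t(\mathbb Ef^2)^{1/2}]\le C\sqrt t$.
- **Two-constants theorem [19].** There is an absolute $c_0\in(0,1)$ with the following property. If $f$ is holomorphic with $|f|\le M$ on $|s|\le2\varrho$, and $|f|\le M\theta$ on $[-\varrho,\varrho]$ with $\theta\le1$, then $|f|\le M\theta^{c_0}$ on $|s|\le\varrho$.
- **Ky Fan's principle [20].** The trace of a positive operator with discrete spectrum over a $k$-dimensional subspace is at least the sum of its $k$ lowest eigenvalues. Consequently, a thermal state has the least energy among states with its spectrum.

Write $\hat h=\hat n+1$, and let $\hat N$ be the total photon number.

**Lemma S1.** *Let $W$ be $(\Gamma,\sigma)$-tame.*

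*(a) $\|\hat h^2W^{\pm1}\psi\|\le2\Gamma\|\hat h^{\sigma+1}\psi\|$. The moments of $W|y\rangle$ up to order eight, and their derivatives in $y$ of any fixed order, are bounded by $\mathrm{poly}(\Gamma,|y|)$.*

*(b) If $G$ is a single-mode Gaussian unitary of size $b$, then $GW$ is $(\mathrm{poly}(\Gamma,b),\sigma+1)$-tame.*

*(c) Any two $m$-mode unitaries satisfy $\|\mathcal U-\mathcal U'\|_\diamond^{mE}\le2\,\mathrm{dist}_N(U,U')+4\sqrt{mE/N}$.*

*(d) Let $G$ be Gaussian, with symplectic matrix within $t\le1/2$ of $I$ and displacement at most $t$. If $T=(\bigotimes_jW_j)U_O$ has $(\Gamma,\sigma)$-tame gates, then $\mathrm{dist}_N(GT,T)\le\mathrm{poly}(m,\Gamma,N)\,t$.*

*Proof.* For (a), expand $\psi$ in the Fock basis and apply (2) and Cauchy–Schwarz. A polynomial $f$ of degree $2k$ in $r$ satisfies $\|f\psi\|\le C_f\|\hat h^k\psi\|$. Derivatives of $|y\rangle$ are polynomials in $r$ and $y$ applied to $|y\rangle$. These two facts give the moment bounds.

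For (b), $G^\dagger\hat h^kG$ is a polynomial of degree $2k$. Hence $\|\hat h^kG^{\pm1}\psi\|\le\mathrm{poly}(b)\|\hat h^k\psi\|$, and we combine this with (a).

For (c), an admissible purified input has weight at most $mE/N$ outside $\Pi_N$. The trace norm of the difference of two pure states is at most twice the distance between their vectors.

For (d), take the logarithm of the symplectic matrix. This writes $G$, up to a phase, as a product of two exponentials whose linear and quadratic generators have coefficients $O(t)$. Thus $\|(G-I)\psi\|\le\mathrm{poly}(m)\,t\,\|(\hat N+1)\psi\|$. Finally, $\|\hat h_jT\Pi_N\|\le\mathrm{poly}(\Gamma,N)$ by (a). ∎

**Lemma S2 (From coherent states to Fock states).** *Let $|A_{nn'}|\le a(n+1)^k(n'+1)^k$ for all $n,n'$, and let $K\ge1$. Suppose that $|\langle\alpha|A|\alpha\rangle|\le a\theta$ for $|\alpha|^2\le2K$, where $\theta\le1$. Then*

$$|A_{nn'}|\le a\,e^{C_kK}\theta^{c_0^2}\qquad(n,n'\le K).$$

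*Proof.* The entire function

$$F(z,w)=e^{-zw}\sum_{n,n'}A_{nn'}\frac{z^nw^{n'}}{\sqrt{n!\,n'!}}$$

satisfies $F(\bar\alpha,\alpha)=\langle\alpha|A|\alpha\rangle$. By Cauchy–Schwarz, $\sum_n(n+1)^k|z|^n/\sqrt{n!}\le C_ke^{|z|^2}$.

Put $\varrho=\sqrt K$. The function $F(s-it,s+it)$ is bounded by $ae^{C_kK}$ for complex $|s|,|t|\le2\varrho$, and by $a\theta$ for real $s,t\in[-\varrho,\varrho]$. Apply the two-constants theorem first in $s$ and then in $t$. This gives $|F(z,w)|\le ae^{C_kK}\theta^{c_0^2}$ for $|z|,|w|\le\varrho$. Now apply Cauchy's estimates to $e^{zw}F$, using $n!\le\varrho^{2n}$ for $n\le K$, and enlarge $C_k$. ∎

## Supplemental Note II: Finite-error activation

Throughout this note $W$ is $(\Gamma,\sigma)$-tame. We abbreviate

$$L=L(0),\quad V=V(0),\quad\mu_0=\mu(0),\quad\nu_0^2=\det V,\quad g=|\det L|.$$

The uncertainty relation gives $\nu_0\ge1/2$. Hence $\|V\|$, $\|V^{-1}\|$, $|\mu_0|$ and $\nu_0$ are all $\mathrm{poly}(\Gamma)$.

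### A. The noise matrix

Define

$$\chi_a(y)=\big[W^\dagger rW-\mu(y)-L(y)(r-y)\big]_a|y\rangle,\qquad B(y)=V(y)-\tfrac12L(y)L(y)^T.$$

**Lemma S3.** *We have $\langle\chi_a(y)|\chi_b(y)\rangle=B_{ab}(y)+\frac i2\big(1-\det L(y)\big)\Omega_{ab}$. Moreover, $\chi_a(0)$ is orthogonal to $|0\rangle$ and $|1\rangle$.*

*Proof.* By displacing the input, it suffices to treat $y=0$. Let $c_a=\langle1|W^\dagger r_aW|0\rangle$. Since $|\alpha\rangle=|0\rangle+\alpha|1\rangle+O(|\alpha|^2)$, the linear part of $\mu_a$ is $2\,\mathrm{Re}(c_a\bar\alpha)$. Thus $(Lr)_a=c_a\hat a^\dagger+\bar c_a\hat a$, and $\chi_a(0)$ is the part of $W^\dagger r_aW|0\rangle$ with at least two photons.

The Gram matrix of the vectors $(W^\dagger rW-\mu_0)_a|0\rangle$ is $V+i\Omega/2$. That of the vectors $(Lr)_a|0\rangle$ is $(LL^T+i\det L\,\Omega)/2$. Subtracting gives the claim. ∎

Write $B=B(0)$ and $b=\|B\|$. A Gram matrix is positive, so

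$$0\le B\le V,\qquad LL^T\le2V,\qquad|1-\det L|\le2b. \tag{S1}$$

In particular $\mathrm{Tr}(V^{-1}LL^T)\le4$, and for $u,v>0$,

$$\det(uLL^T+vV)\le u^2g^2+4uv\nu_0^2+v^2\nu_0^2. \tag{S2}$$

For a positive definite $2\times2$ matrix $A$, set

$$H_A=\tfrac12\sqrt{\det A}\,(r-\mu_0)^TA^{-1}(r-\mu_0).$$

This oscillator has the simple spectrum $\{n+1/2\}$. If the symmetrized second-moment matrix about $\mu_0$ is at most $A$, the mean of $H_A$ is at most $\sqrt{\det A}$.

### B. The gain is close to one

**Lemma S4.** *There is a constant $c$ such that $R\ge\Gamma^c$ and $\Delta_R\le\Gamma^{-c}$ imply $1/2\le g\le3/2$.*

*Proof.* For the lower bound, use a thermal input with $s=100\nu_0^2$ photons. The output has second-moment matrix

$$\mathbb E\big[V(y)+(\mu(y)-\mu_0)(\mu(y)-\mu_0)^T\big],\qquad y\sim\mathcal N(0,sI).$$

This differs from $sLL^T+V$ by at most $\mathrm{poly}(\Gamma)(\Delta_R+1/R)$, where the region $|y|>R$ is handled by Lemma S1(a) and Markov's inequality. For large $c$ it is therefore at most $A=sLL^T+2V$. The output has a thermal spectrum, so its mean of $H_A$ is at least $s+1/2$. By (S2), $s^2\le s^2g^2+8s\nu_0^2+4\nu_0^2$, which gives $g^2\ge0.9$.

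For the upper bound, suppose that $g>3/2$. Write $L=\sqrt g\,TQ$ with $T$ symplectic and $Q$ orthogonal, so that $\|T^{\pm1}\|=\mathrm{poly}(\Gamma)$. The gate $W_1=U_T^\dagger D(-\mu_0)W$ is tame with parameter $\mathrm{poly}(\Gamma)$.

Let $R_1=\mathrm{poly}(\Gamma)$ be a radius chosen below. For large $c$ and $|y|\le R_1$, the mean of $W_1|y\rangle$ is within $1$ of $\sqrt g\,Qy$, and its covariance is bounded by a polynomial in $\Gamma$ that does not depend on $R_1$. Let $\alpha$ and $\beta$ be the complex amplitudes of $y$ and $\sqrt g\,Qy$. Then $|\beta|=\sqrt g|\alpha|$ and

$$\|(\hat a^\dagger-\bar\beta)W_1|\alpha\rangle\|^2\le v$$

for some $v=\mathrm{poly}(\Gamma)\ge1$ independent of $R_1$.

Let $P_K$ project onto the lowest $K$ Fock states. Since $\|P_K\hat a^\dagger\psi\|\le\sqrt K\|P_K\psi\|$, we obtain

$$\|P_KW_1|\alpha\rangle\|^2\le\frac{v}{(|\beta|-\sqrt K)^2}\qquad\text{when }|\beta|>\sqrt K.$$

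Unitarity gives

$$K=\int\frac{d^2\alpha}\pi\,\|P_KW_1|\alpha\rangle\|^2.$$

Bound the integrand by $1$ for $|\beta|\le\sqrt K+\sqrt v$, and by the preceding estimate otherwise. The region $|y|\le R_1$ then contributes at most

$$\frac1g\Big[(\sqrt K+\sqrt v)^2+2\sqrt{Kv}+2v\log(\sqrt g\,R_1)\Big].$$

The remaining contribution is a sum of tails of the heterodyne distributions of $W_1^\dagger|n\rangle$ for $n<K$. By tameness and Markov's inequality, it is at most $K\,\mathrm{poly}(\Gamma,K)/R_1^2$.

Choose $R_1=\mathrm{poly}(\Gamma,K)$ to make this at most $K/10$. Then choose $K=\mathrm{poly}(\Gamma)$ to make the bracket at most $1.2K$. We obtain $K\le0.8K+0.1K$, a contradiction. ∎

### C. A unitary cannot imitate Gaussian noise

**Lemma S5.** *Under the hypotheses of Lemma S4, with $c$ large enough,*

$$b\le\mathrm{poly}(\Gamma)\,e^{O(\nu_0^2)}\,\Delta_R^{c_0^2}.$$

*Proof.* We first construct the Gaussian channel that $W$ imitates. Take a two-mode environment in the vacuum $|0\rangle_e$. Choose Hermitian linear forms $e_1,e_2$ in its quadratures so that the one-photon vectors $e_a|0\rangle_e$ have the same Gram matrix as the $\chi_a(0)$. By Lemma S3, the operators

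$$r'=Lr+\mu_0+e$$

satisfy the canonical commutation relation. In the state $|y\rangle|0\rangle_e$ they have Gaussian statistics, with mean $Ly+\mu_0$ and covariance $V$.

Let $f$ be a polynomial of degree at most four with coefficients bounded by $\mathrm{poly}(\Gamma)$, and put

$$A_f=W^\dagger f(r)W-{}_e\langle0|f(r')|0\rangle_e.$$

The expectation of $f$ is a polynomial in the first four cumulants. Hence $|\langle y|A_f|y\rangle|\le\mathrm{poly}(\Gamma,|y|)\Delta_R$ for $|y|\le R$. Set $K=\lceil100\nu_0^2\rceil$. Lemma S2 gives

$$|\langle n|A_f|n'\rangle|\le\rho:=\mathrm{poly}(\Gamma)\,e^{O(\nu_0^2)}\Delta_R^{c_0^2}\qquad(n,n'\le K). \tag{S3}$$

Assume $b>0$, and choose a unit vector $\xi$ with $\xi^TB\xi=b$. For $n<K$, define the single-mode vectors

$$\psi_n=W|n\rangle,\qquad\phi_n=b^{-1/2}\big[\xi\cdot(r-\mu_0)\,W-W\,\xi\cdot Lr\big]|n\rangle.$$

Their inner products and second moments are linear combinations of the matrix elements $\langle n|W^\dagger fW|n'\rangle$ with $n,n'\le K$ and $\deg f\le4$. By (S3), these quantities agree within $\mathrm{poly}(\Gamma)\rho/b$ with their values in the Gaussian model. In that model, $r'$ replaces the output quadratures and the vectors become

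$$|n\rangle|0\rangle_e,\qquad|n\rangle\otimes b^{-1/2}(\xi\cdot e)|0\rangle_e.$$

These $2K$ model vectors are orthonormal. The second-moment matrix of $r'-\mu_0$ is $(n+\frac12)LL^T+B$ in the first vector. In the second it is at most $(n+\frac12)LL^T+3B$, because one photon at most triples the vacuum variance of a quadrature. The average over all $2K$ vectors is therefore at most $\frac K2LL^T+2V$.

Suppose that $\rho/b$ is smaller than a suitable $1/\mathrm{poly}(\Gamma)$. Then the actual vectors $\psi_n,\phi_n$ have Gram matrix at least $0.9I$, and their average second-moment matrix is at most

$$A=\tfrac K2LL^T+3V.$$

Using (S2), $g\le3/2$ and $K\ge100\nu_0^2\ge25$, we find

$$\det A\le\tfrac9{16}K^2+6K\nu_0^2+9\nu_0^2<0.64K^2.$$

The expectations of $H_A$ in the $2K$ vectors thus sum to less than $1.6K^2$.

On the other hand, $\sum_n(|\psi_n\rangle\langle\psi_n|+|\phi_n\rangle\langle\phi_n|)$ dominates $0.9$ times a projector of rank $2K$. By Ky Fan's principle, the same sum is at least

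$$0.9\sum_{n<2K}\big(n+\tfrac12\big)=1.8K^2.$$

This contradiction shows that $b\le\mathrm{poly}(\Gamma)\rho$. ∎

**Lemma S6 (Echo).** *Under the hypotheses of Lemma S4, suppose that $\|\hat h^{\sigma+2}W|0\rangle\|\le\Gamma$ and $\Delta^e\le\Gamma^{-3}$. Then $b\le\mathrm{poly}(\Gamma)(\Delta^e)^{1/3}$.*

*Proof.* With $\xi$ as above, let $Y=W^\dagger(\xi\cdot r)W$ and $\psi_t=e^{itY}|0\rangle$. By Lemma S3,

$$Y|0\rangle=(\xi\cdot\mu_0)|0\rangle+z|1\rangle+\chi,$$

where $\chi$ has at least two photons and $\|\chi\|^2=b$. Lemma S1(a) and the extra moment bound give $\|\hat h^2\partial_t^2\psi_t\|\le\mathrm{poly}(\Gamma)$ for $|t|\le1$. Taylor expansion therefore yields, for $0<t\le1$,

$$\tfrac12\mathrm{Tr}\big(V^e(t\xi)-I/2\big)=\|\hat a\psi_t\|^2-|\langle\psi_t|\hat a|\psi_t\rangle|^2\ge t^2\|\hat a\chi\|^2-\mathrm{poly}(\Gamma)t^3.$$

Here $\|\hat a\chi\|^2\ge2b$. For $t\le1/\Gamma$ the left side is at most $\|L^{-1}\|^2\Delta^e$, and $\|L^{-1}\|=\|L\|/g=\mathrm{poly}(\Gamma)$ by Lemma S4. Take $t=(\Delta^e)^{1/3}$, or let $t\to0$ if $\Delta^e=0$. ∎

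### D. Proof of Theorem 4

By Lemma S5 or S6, we may assume $b\le1/4$. By (S1), $L_0=L/\sqrt{\det L}$ is symplectic and lies within $\mathrm{poly}(\Gamma)b$ of $L$. Thus $\|V-L_0L_0^T/2\|\le\mathrm{poly}(\Gamma)b$.

Put $G=D(\mu_0)U_{L_0}$ and $W'=G^\dagger W$, and let $X=W'^\dagger rW'-r$. Then $L_0X=W^\dagger rW-L_0r-\mu_0$, so

$$(L_0X)_a|y\rangle=\chi_a(y)+\big[(L(y)-L_0)(r-y)+\mu(y)-L_0y-\mu_0\big]_a|y\rangle.$$

For $|y|\le R$, Lemma S3 gives $\sum_a\|\chi_a(y)\|^2=\mathrm{Tr}B(y)\le2b+\mathrm{poly}(\Gamma)\Delta_R$. Hence $\|X_a|y\rangle\|^2\le\mathrm{poly}(\Gamma,R)(b+\Delta_R)$ on this disk.

Average over $y\sim\mathcal N(0,NI)$, using Lemma S1(a) and Markov's inequality outside the disk. The average equals $\sum_n\tau_n\|X_a|n\rangle\|^2$. By (5), for $n\le N$ both $(\hat aW'-W'\hat a)|n\rangle$ and $(\hat a^\dagger W'-W'\hat a^\dagger)|n\rangle$ have norm at most $\beta$, where

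$$\beta^2=\mathrm{poly}(\Gamma,N,R)(b+\Delta_R)+\mathrm{poly}(\Gamma,N)/R^2.$$

Let $w_n=\langle n|W'|n\rangle$. The first bound, at $n=0$, gives $|w_0|^2\ge1-\beta^2$. The second, paired with $\langle n+1|$, gives $|w_{n+1}-w_n|\le\beta$. With $\phi=\arg w_0$ it follows that

$$\|W'|n\rangle-e^{i\phi}|n\rangle\|^2\le2(\beta^2+n\beta).$$

Therefore $\mathrm{dist}_N(W,G)^2\le2(N+1)(\beta^2+N\beta)$.

None of the polynomials above depends on the constant $c$ of the theorem. The choice $R=Z^c$ makes the second term of $\beta^2$ at most $Z^{O(1)-2c}$. Under either hypothesis, Lemmas S5 and S6 make the first term at most $Z^{O(c)-\Omega(c^2)}$. A large $c$ gives both conclusions. ∎

### E. Proof of Proposition 5

Let $\vartheta=2/\sqrt3$. Conjugation by $W^{\pm1}$ shifts $p$ by $\mp\vartheta K\sin Kq$, which gives tameness.

The Bessel expansion $W=\sum_ki^kJ_k(\vartheta)e^{ikKq}$ writes $W|y\rangle$ as a superposition of the coherent states $|y+(0,kK)\rangle$. In the moments of order at most four, and in their first derivatives, the cross terms total at most $\mathrm{poly}(K,|y|)e^{-K^2/4}$. The diagonal terms describe an independent momentum kick $kK$, with $\Pr(k)=J_k(\vartheta)^2$.

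This distribution is symmetric. By Parseval's identity,

$$\mathbb Ek^2=\frac{\vartheta^2}2=\frac23,\qquad\mathbb Ek^4=\frac{3\vartheta^4}8+\frac{\vartheta^2}2=\frac43=3(\mathbb Ek^2)^2.$$

Its third and fourth cumulants vanish, which proves the estimates for $\Delta_R$ and $\det V(0)$.

Now measure $p$ in $W|0\rangle$. The intervals of length $K/2$ centered at $0$, $K/2$ and $K$ have limiting probabilities $J_0(\vartheta)^2>0.48$, $0$ and $J_1(\vartheta)^2>0.23$. A Gaussian distribution gives the middle interval at least the smaller of the two outer probabilities. For large $K$, the total variation distance from every Gaussian distribution therefore exceeds $1/10$, and so does $\mathrm{dist}_N(W,G)$. ∎

The same computation applies to $U_O^\dagger W^{\otimes m}U_O$ for any real interferometer $O$. Its first four cumulants are exponentially close to those of isotropic momentum noise, which do not depend on $O$.

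## Supplemental Note III: Learning of Gaussian-entanglable unitaries

### A. Proof of Proposition 6

**Block structure.** Put $y=Ox$ and $\zeta=S^T\xi$, with single-mode components $y_j$ and $\zeta_j$. We have $U|x\rangle=U_S\bigotimes_jW_j|y_j\rangle$, and cumulants add over independent modes. Thus

$$J(x)=S\Big(\bigoplus_jL_j(y_j)\Big)O,\quad V(x)=S\Big(\bigoplus_jV_j(y_j)\Big)S^T,\quad\kappa_n(x;\xi)=\sum_j\kappa_{n,j}(y_j;\zeta_j).$$

Similarly, $V^e(\xi)=O^T(\bigoplus_jV^e_j(\zeta_j))O$. Since $OO^T=I$, each matrix in (3) and (4) equals $S(\bigoplus_jF_j(y_j,\zeta_j))S^T$ with symmetric blocks.

Every block vanishes at $(0,0)$. By Lemma S1(a), the blocks and their derivatives are bounded by $\mathrm{poly}(\Gamma,|y_j|,|\zeta_j|)$. For (4) this uses the extra moment bound of case (b).

Let $\eta_1=\eta/\mathrm{poly}(m,\Gamma,N)$, with the polynomial fixed at the end. Let $R$ be the radius of Theorem 4 for $(N,\eta_1)$. Call mode $j$ *marked* if one of its blocks has norm at least $\theta$ at some point with $|y_j|\le R$ and $|\zeta_j|\le1/\Gamma$. The protocol does not need to know which modes are marked.

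An unmarked gate has $\Delta_R\le\sqrt\theta+\Gamma^2\theta$, and in case (b) also $\Delta^e\le\theta$. Choose $\theta$ so that Theorem 4 applies to all unmarked gates. Then $1/\theta$ is $\mathrm{poly}(\Gamma,N,1/\eta_1)e^{O(\nu^2)}$ in case (a), and $\mathrm{poly}(\Gamma,N,1/\eta_1)$ in case (b).

Below, $P$ denotes a polynomial in $m,\Gamma,N,R,1/\eta,1/\delta,1/\theta$, which may grow from one occurrence to the next. Each of five failure events will have probability at most $\delta/5$.

**Separating samples.** Let $v=\mathrm{poly}(\Gamma)\ge1$ bound all $\|V_j(0)\|$. Draw $x\sim\mathcal N(0,R^2I)$ and $\xi\sim\mathcal N(0,I)$ independently. Fix a marked mode $j$, with witnessing point $(y^*,\zeta^*)$, and any mode $k\ne j$. If $(y_j,\zeta_j,y_k,\zeta_k)$ is within $1/P$ of $(y^*,\zeta^*,0,0)$, then one of the sampled matrices has

$$\|F_j\|\ge\theta/2,\qquad\|F_k\|\le\theta/(64v^2). \tag{S4}$$

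The covariance of $(y_j,y_k)$ is $R^2I$, and that of $(\zeta_j,\zeta_k)$ lies between $\Gamma^{-2}I$ and $\Gamma^2I$. The density on this eight-dimensional ball is therefore at least $1/P$.

With $P$ independent samples, (S4) holds for every such pair $(j,k)$ and some sampled matrix, except with probability $\delta/5$. Except with another $\delta/5$, all samples have norm at most $P$. We abort otherwise.

**Separating eigenvalues.** List the sampled matrices as $F^{(1)},F^{(2)},\dots$. Draw independent standard Gaussians $g_i$ and set

$$M=V(0)+t\sum_ig_iF^{(i)}=S\Big(\bigoplus_jM_j\Big)S^T.$$

Choose $t=1/P$ so that $\|M_j-V_j(0)\|\le\eta_1$ for all $j$, except with probability $\delta/5$.

Consider the quadratic polynomial $f(g)=\det M_j-\det M_k$, and an index $i$ satisfying (S4). The eigenvalues $e_1,e_2$ of $V_j(0)^{-1}F_j^{(i)}$ are real, and we may assume $|e_1|\ge\theta/(2v)$. Either $|e_1+e_2|\ge|e_1|/2$ or $|e_1e_2|\ge e_1^2/2$. Since $\det V_j(0)\ge1/4$, one of the following holds for $\det M_j$:

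- the coefficient of $g_i$ has modulus at least $t\theta/(16v)$;
- the coefficient of $g_i^2$ has modulus at least $t^2\theta^2/(32v^2)$.

By (S4), the corresponding coefficient of $\det M_k$ is at most half of that bound. Orthogonality of Hermite polynomials gives $\mathbb Ef^2\ge1/P$.

Put $\lambda_j=\sqrt{\det M_j}$. By the Carbery–Wright inequality and a union bound, except with probability $\delta/5$,

$$|\lambda_j-\lambda_k|\ge\gamma=1/P\qquad\text{for all marked }j\text{ and all }k\ne j. \tag{S5}$$

**Estimation.** Heterodyne outcomes have the same cumulants as the quadratures, except that $I/2$ is added to the covariance. Their eighth moments are at most $P$. By Chebyshev's inequality, $P$ shots estimate all required cumulants to any prescribed accuracy $1/P$, except with total probability $\delta/5$. Jacobians are obtained from finite differences of the mean, whose second derivatives are at most $P$.

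We thus obtain a symmetric $\widetilde M$ with $\|\widetilde M-M\|\le\epsilon_1$, where $\epsilon_1=1/P$ is fixed at the end.

**Stability of the decomposition.** For small $\eta_1$ and $\epsilon_1$ we have $\widetilde M\ge V(0)/2$, and the same holds for $M$. In a Williamson decomposition $\widetilde M=\widetilde S\widetilde\Lambda\widetilde S^T$, all symplectic eigenvalues $\widetilde\lambda_k$ are therefore at least $1/4$, as are the $\lambda_j$. In particular $\|\widetilde S\|^2\le4\|\widetilde M\|=\mathrm{poly}(\Gamma)$.

Define

$$T_j=(M_j/\lambda_j)^{1/2},\qquad C=\widetilde S^{-1}S\bigoplus_jT_j,\qquad\Lambda=\bigoplus_j\lambda_jI_2.$$

The matrices $T_j$ and $C$ are symplectic, with norm $\mathrm{poly}(\Gamma)$. Write $\approx$ for equality up to $\mathrm{poly}(m,\Gamma)\epsilon_1$. Then $C\Lambda C^T\approx\widetilde\Lambda$, and so

$$C\Lambda\approx\widetilde\Lambda C^{-T}=\widetilde\Lambda\,\Omega^{-1}C\Omega.$$

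Split $C=C_++C_-$ into the parts that commute and anticommute with $\Omega$. Both $\Lambda$ and $\widetilde\Lambda$ commute with $\Omega$, hence

$$C_+\Lambda-\widetilde\Lambda C_+\approx0,\qquad C_-\Lambda+\widetilde\Lambda C_-\approx0.$$

The second relation gives $C_-\approx0$, that is, $C\approx C^{-T}$. Thus $C\approx Q$, where $Q$ is the orthogonal symplectic polar factor of $C$. Viewing $Q$ as an $m\times m$ unitary, the first relation becomes

$$|Q_{kj}|\,|\widetilde\lambda_k-\lambda_j|\le\epsilon_2:=\mathrm{poly}(m,\Gamma)\epsilon_1.$$

For a marked $j$, choose $k$ with $|Q_{kj}|\ge m^{-1/2}$. Then $|\widetilde\lambda_k-\lambda_j|\le\sqrt m\,\epsilon_2\le\gamma/2$. By (S5), all other entries in row $k$ are at most $2\epsilon_2/\gamma$. By unitarity, the rest of column $j$ has norm at most $2\sqrt m\,\epsilon_2/\gamma$.

Delete these small entries for every marked $j$ and take the polar factor. The result is a unitary $Q'$ within $\mathrm{poly}(m)\epsilon_2/\gamma$ of $Q$. It sends each marked mode to a single output mode and mixes only unmarked modes.

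**Absorbing the unresolved mixing.** With $W_j'=U_{T_j}^\dagger W_j$, we have exactly

$$U=U_{\widetilde S}\,U_C\Big(\bigotimes_jW'_j\Big)U_O.$$

By Lemma S1(b,d), replacing $C$ by $Q'$ changes this by at most $\mathrm{poly}(m,\Gamma,N)\epsilon_1/\gamma$ in $\mathrm{dist}_N$.

For an unmarked $j$, Theorem 4 gives a Gaussian $G_j$, with matrix $L_{0,j}$, such that $\mathrm{dist}_N(W_j,G_j)\le\eta_1$ and $\|M_j-L_{0,j}L_{0,j}^T/2\|\le2\eta_1$. So $T_j^{-1}L_{0,j}$ is within $\mathrm{poly}(\Gamma)\eta_1$ of a rotation. Consequently $W'_j$ is within $\mathrm{poly}(\Gamma,N)\eta_1$ of a rotation followed by a displacement of size $\mathrm{poly}(\Gamma)$.

Make this replacement on all unmarked modes. A passive unitary maps products of displacements to products of displacements. The mixing in $Q'$ can therefore be commuted into $U_O$, together with the rotations and the relabelling of modes.

The result is a circuit $U^\circ$ of the required form. Each of its gates is a displacement or a rotated $W_j'$, and is $(\mathrm{poly}(m,\Gamma),\sigma+1)$-tame. Finally,

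$$\mathrm{dist}_N(U,U^\circ)\le\mathrm{poly}(m,\Gamma,N)\,(\eta_1+\epsilon_1/\gamma).$$

We choose $\eta_1$ first and $\epsilon_1$ last, each to contribute at most $\eta/2$. ∎

### B. Proof of Proposition 7

We drop the superscript on the gates and the interferometer of $U^\circ$. In this proof "polynomial" means polynomial in $m,\Gamma_1,N,1/\eta,1/\delta$.

**Exact reconstruction.** Draw independent complex Gaussian amplitudes $\alpha_l$ with $\mathbb E|\alpha_l|^2=N$. The amplitudes $\beta=O\alpha$ have the same law. Mode $j$ of $U_{\widetilde S}^\dagger U^\circ|\alpha\rangle$ is in the state $\rho_j=W_j|\beta_j\rangle\langle\beta_j|W_j^\dagger$. By independence,

$$A_j:=\mathbb E\rho_j=W_j\tau W_j^\dagger,\qquad A_{jl}:=\mathbb E[\alpha_l\rho_j]=\overline{O_{jl}}\;W_j\hat a\tau W_j^\dagger.$$

The leading eigenvectors of $A_j$ are $w_n=e^{i\phi_n}W_j|n\rangle$, for $0\le n\le N$. By (5), their eigenvalues are isolated by gaps of at least $1/(e(N+1)^2)$. For $1\le n\le N$, the vectors

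$$b_n=\big(\langle w_{n-1}|A_{jl}|w_n\rangle\big)_l=e^{i(\phi_n-\phi_{n-1})}\sqrt n\,\tau_n\big(\overline{O_{jl}}\big)_l$$

have norm at least $1/(e(N+1))$.

Adjust the phases of $w_2,\dots,w_N$ so that $\langle b_1,b_n\rangle>0$. Then $\phi_n=\phi_0+n\omega$, where $\omega=\phi_1-\phi_0$. Up to a common phase, the $w_n$ are now the columns of $W_je^{i\omega\hat n}$. The normalized conjugate of $b_1$ is $e^{-i\omega}$ times row $j$ of $O$. These two rotations cancel in the circuit.

**Stability.** Suppose that $A_j$ and $A_{jl}$ are known to operator-norm error $t$, with $t$ a sufficiently small inverse polynomial. Eigenvector perturbation bounds [20] give each $w_n$, up to a phase, with error $\mathrm{poly}(N)t$. Each relative phase then has error $\mathrm{poly}(m,N)t$, and these errors add along $n$.

Take the polar factors of the estimated columns of $W_j$ and of the estimated matrix $O$. Complete each gate to a unitary on the Fock levels used, and let it act as the identity above them. Since $\mathrm{dist}_N(U_O,U_{O'})\le N\|O-O'\|$, we get $\mathrm{dist}_N(\widetilde U,U^\circ)\le\mathrm{poly}(m,N)t$. An inverse-polynomial $t$ therefore suffices.

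**Measurement.** By tameness, $\mathrm{Tr}[\hat nA_j]$ is polynomial. Markov's inequality and Cauchy–Schwarz show that truncating $A_j$ and $A_{jl}$ to a polynomial number $K$ of Fock levels costs at most $t/2$. For the remaining entries we use

$$\langle n|\rho_j|n'\rangle=\int f(\zeta)\,\mathrm{Tr}[\rho_je^{i\zeta\cdot r}]\,d^2\zeta,\qquad f(\zeta)=\frac{\langle n|e^{-i\zeta\cdot r}|n'\rangle}{2\pi}.$$

The function $f$ is an explicit Laguerre–Gaussian function. Multiplying it by a component of $\zeta$ corresponds to commuting $|n'\rangle\langle n|$ with a quadrature. Plancherel's identity thus gives $\int(1+|\zeta|)^6|f|^2\le\mathrm{poly}(K)$, and hence $\int(1+|\zeta|)|f|\le\mathrm{poly}(K)$. We may therefore restrict the integral to a disk of polynomial radius.

Sample $\zeta$ uniformly from that disk. After $U_{\widetilde S}^\dagger$, squeeze mode $j$ so that $\zeta\cdot r$ becomes $\zeta'\cdot r$ with $|\zeta'|\le1$, and heterodyne it. For the outcome $u$, the variable $e^{|\zeta'|^2/4}e^{i\zeta'\cdot u}$ has mean $\mathrm{Tr}[\rho_je^{i\zeta\cdot r}]$. This yields estimators bounded by a polynomial times $1+|\alpha_l|$, so polynomially many shots suffice by Chebyshev's inequality.

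The experiment is performed with $U$ and not with $U^\circ$. On $|\alpha\rangle$, their outputs differ in trace distance by at most $\eta'+2|\alpha|/\sqrt{N'}$. The bound on the estimators does not depend on $N'$ or $\eta'$. Polynomial values of $N'$ and $1/\eta'$ therefore bring the bias below the required tolerance. ∎

## Supplemental Note IV: Learning with an active input layer

We prove Theorem 2, writing $W_j=e^{i\varphi_j(\hat n_j)}$ and $W=\bigotimes_jW_j$. The proof uses a cutoff $N$, at least a fixed polynomial in $\Gamma$, and two thresholds $\theta,\vartheta\in(0,1)$. They are fixed at the end. In this note $P$ denotes a polynomial in $m,\Gamma,N$.

### A. The convex program

For Hermitian polynomials $Q,Q'$ of degree at most two in $r$, define

$$\mathcal L(Q,Q')=\mathbb E_x\big\|(U^\dagger Q'U-Q)|x\rangle\big\|^2,\qquad x\sim\mathcal N(0,3N\Gamma^2I).$$

This is a positive semidefinite quadratic form in the coefficients, and forward queries suffice to estimate it. The terms involving only $Q$ are known. Those involving only $Q'$ are output moments of order at most four. For the cross terms, use

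$$\langle\alpha|X\hat a_l|\alpha\rangle=\alpha_l\langle\alpha|X|\alpha\rangle,\qquad\langle\alpha|X\hat a_l^\dagger|\alpha\rangle=(\bar\alpha_l+\partial_{\alpha_l})\langle\alpha|X|\alpha\rangle.$$

These identities express $\langle x|U^\dagger Q'UQ|x\rangle$ through second moments of the output and their first two derivatives in $x$.

For fixed $k$ we have $\|(\hat N+1)^kU\psi\|\le\mathrm{poly}(m,\Gamma)\|(\hat N+1)^k\psi\|$, so all relevant moments and derivatives are polynomially bounded. Sampling and finite differences thus estimate the form to any inverse-polynomial accuracy.

Minimize the positive part of the estimated form over a convex set. We require the quadratic part $\frac12r^T\mathbf Qr$ of $Q$ to satisfy $\Gamma^{-2}I\le\mathbf Q\le\Gamma^2I$, and all other coefficients of $Q$ and $Q'$ to be at most a suitable $\mathrm{poly}(m,\Gamma)$. The pair $Q=G_1^\dagger\hat NG_1$, $Q'=G_2\hat NG_2^\dagger$ is feasible and has zero loss. At cost $\mathrm{poly}(P,1/\vartheta,1/\delta)$ we therefore find a feasible pair with $\mathcal L\le\vartheta$, except with probability $\delta/3$.

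### B. Every solution decouples the non-Gaussian modes

In the modes on which the gates act, write

$$G_1QG_1^\dagger=\sum_j\big[\lambda_j\hat n_j+(w_j\hat a_j^2+l_j\hat a_j+\mathrm{h.c.})\big]+\sum_{j<k}\big(u_{jk}\hat a_j\hat a_k+v_{jk}\hat a_j\hat a_k^\dagger+\mathrm{h.c.}\big)+\text{const}.$$

Set $u_{kj}=u_{jk}$ and $v_{kj}=\bar v_{jk}$, and use primes for the coefficients of $G_2^\dagger Q'G_2$. Define

$$T=W^\dagger G_2^\dagger Q'G_2W-G_1QG_1^\dagger.$$

The loss depends only on the average probe. After $G_1$, this is a Gaussian state with covariance at least $3NI$, so it is a mixture of coherent states. Hence $\mathcal L=\mathbb E_y\|T|y\rangle\|^2$, where $y$ is Gaussian, with mean of norm at most $\Gamma$ and covariance between $2NI$ and $PI$.

Fix two modes $j\ne k$ (for $m=1$, omit $k$), and condition on the other coordinates $y_{\rm rest}$. The conditional covariance of $(y_j,y_k)$ lies between $2NI$ and $PI$. The conditional mean is a four-dimensional Gaussian vector, and with probability at least $1/P$ its norm is at most $\Gamma+1\le\sqrt N$. On this event, the conditional density is at least $1/P$ times the density of $\mathcal N(0,NI)$.

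By Markov's inequality, some $y_{\rm rest}$ in this event has norm at most $P$ and conditional loss at most $P\vartheta$. Write $\|X\|_\tau^2=\mathrm{Tr}[(\tau\otimes\tau)X^\dagger X]$. Projecting the other modes onto $|y_{\rm rest}\rangle$ gives

$$\big\|\langle y_{\rm rest}|T|y_{\rm rest}\rangle\big\|_\tau\le t:=P\sqrt\vartheta.$$

Operators that change $(\hat n_j,\hat n_k)$ by different amounts are orthogonal in this norm. Like $\hat a_j$, the operator $\hat b_j=W_j^\dagger\hat a_jW_j$ lowers $\hat n_j$ by one. Each of the following therefore has norm at most $t$:

$$u'_{jk}\hat b_j\hat b_k-u_{jk}\hat a_j\hat a_k,\quad v'_{jk}\hat b_j\hat b_k^\dagger-v_{jk}\hat a_j\hat a_k^\dagger,\quad\tilde l'_j\hat b_j-\tilde l_j\hat a_j,\quad w'_j\hat b_j^2-w_j\hat a_j^2. \tag{S6}$$

Here $\tilde l_j-l_j$ is a linear combination of the $u_{ji}$ and $v_{ji}$ with coefficients at most $P$, and likewise for the primed quantities.

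Decompose $\hat b_j=c_j\hat a_j+X_j$, with $X_j$ orthogonal to $\hat a_j$. In this note, call $j$ *marked* if $\|X_j\|_\tau\ge\theta$. Explicitly,

$$\|X_j\|_\tau^2=\sum_{n\ge1}n\tau_n\big|e^{i(\varphi_j(n)-\varphi_j(n-1))}-c_j\big|^2.$$

By (5), an unmarked gate is within $P\theta$ of a phase rotation in $\mathrm{dist}_N$.

Now let $j$ be marked. In the first operator of (S6), the component whose factor on mode $j$ is orthogonal to $\hat a_j$ is $u'_{jk}X_j\hat b_k$. Since $\|\hat b_k\|_\tau=\|\hat a_k\|_\tau=\sqrt N$, we get $|u'_{jk}|\le t/\theta$, and then $|u_{jk}|\le2t/\theta$. The second and third operators are treated in the same way. This holds for every $k$, so

$$|u_{jk}|,\ |v_{jk}|,\ |l_j|\le Pt/\theta\qquad\text{for marked }j\text{ and all }k\ne j. \tag{S7}$$

Let $|g_j\rangle$ be the ground state of $\lambda_j\hat n_j+(w_j\hat a_j^2+\mathrm{h.c.})$. By the constraint on $\mathbf Q$, it is a squeezed vacuum with $n_0\le\mathrm{poly}(\Gamma)$ photons, and $\lambda_j\ge1/\mathrm{poly}(\Gamma)$. We claim that $W_j|g_j\rangle$ has symplectic eigenvalue at most $1$, once $t\le1/P$.

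This state has zero mean, so the square of its symplectic eigenvalue is

$$\big(n_0+\tfrac12\big)^2-|\langle g_j|\hat b_j^2|g_j\rangle|^2.$$

If $|w_j|\le\lambda_j/4$, then $n_0+\frac12=\lambda_j/(2\sqrt{\lambda_j^2-4|w_j|^2})<1$, and the claim follows.

Otherwise $|w_j|\ge1/\mathrm{poly}(\Gamma)$. Since $\|\hat b_j^2\|_\tau=\|\hat a_j^2\|_\tau\ge1$, the last operator in (S6) gives $\big||w_j'|-|w_j|\big|\le t$. For $N\ge4(n_0+1)$, the bound $|\langle2n|g_j\rangle|^2\le(n_0/(n_0+1))^n$ gives $\|\tau^{-1/2}g_j\|\le P$. The expectation of that operator in $|g_j\rangle$ is therefore at most $Pt$. Hence

$$|\langle g_j|\hat b_j^2|g_j\rangle|\ge|\langle g_j|\hat a_j^2|g_j\rangle|-Pt=\sqrt{n_0(n_0+1)}-Pt.$$

The squared eigenvalue is at most $1/4+Pt\le1$, as claimed.

### C. Reduction to Theorem 1

The ground state of $Q$ is centered at the classical minimum $x_0$ of $Q$, and has covariance

$$V_0=\tfrac12\mathbf Q^{-1/2}\,\big|\mathbf Q^{1/2}\Omega\mathbf Q^{1/2}\big|\,\mathbf Q^{-1/2}.$$

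It is prepared by the known Gaussian unitary $G_0=D(x_0)U_{(2V_0)^{1/2}}$, of size $\mathrm{poly}(m,\Gamma)$. Near the feasible set, the parameters of $G_0$ are $\mathrm{poly}(m,\Gamma)$-Lipschitz functions of $Q$.

For the analysis, delete the coefficients in (S7) from $Q$, and let $G_0^\flat$ be the resulting Gaussian unitary. Its parameters are within $Pt/\theta$ of those of $G_0$. The state $G_1G_0^\flat|0\rangle$ is a product of the $|g_j\rangle$ on the marked modes and one Gaussian state on the rest. A Gaussian unitary that fixes the vacuum is passive, so

$$G_1G_0^\flat=\Big(\bigotimes_{j\text{ marked}}U_{T_j}\otimes G_{\rm rest}\Big)U_O,\qquad U_{T_j}|0\rangle=|g_j\rangle,$$

with all factors of size $\mathrm{poly}(m,\Gamma)$.

In $UG_0^\flat$, replace the unmarked gates by rotations. Move these rotations and $G_{\rm rest}$ into the output layer, and move the displacement of that layer into the single-mode gates. The result $U^\circ$ has the form (1), with $\sigma=2$ and parameter $\Gamma'=\mathrm{poly}(m,\Gamma)$. Its vacuum noise is at most $1$, by the claim above.

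Let $N_0\le N$. On inputs with at most $N_0$ photons, the states entering the unmarked gates have mean photon number at most $\mathrm{poly}(m,\Gamma)N_0$. Markov's inequality and Lemma S1(d) give

$$\mathrm{dist}_{N_0}(UG_0,U^\circ)\le\eta:=\mathrm{poly}(m,\Gamma)\sqrt{N_0/N}+P\theta+P\sqrt\vartheta/\theta. \tag{S8}$$

Choose $E'=\mathrm{poly}(m,\Gamma,E)$ so that $G_0^\dagger$ maps states of energy at most $mE$ to states of energy at most $mE'$. Run the protocol of Theorem 1(a) on $UG_0$, with parameters $\Gamma'$, $\nu=1$, $E'$, $\epsilon/2$ and $\delta/3$.

Its cost $M$ is polynomial and does not depend on $N_0,N,\theta,\vartheta$. Its probe amplitudes are chosen independently of the measurement outcomes. Replacing $U^\circ$ by $UG_0$ one query at a time therefore changes the distribution of its output by at most $M(\eta+2\sqrt{M/N_0})$ in total variation.

Choose polynomial $N_0$ and $1/\eta$ so that this is at most $\delta/3$, and so that Lemma S1(c) bounds the distance between $UG_0$ and $U^\circ$ at energy $mE'$ by $\epsilon/2$. Then choose $N$, $\theta$ and $\vartheta$, in that order, to achieve this $\eta$ in (S8) and to meet the smallness conditions of part B. The quantities $N$, $1/\theta$ and $1/\vartheta$ are all polynomial.

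With probability at least $1-\delta$, the resulting circuit $\widetilde U'$ is within $\epsilon$ of $UG_0$ at energy $mE'$. The circuit $\widetilde U=\widetilde U'G_0^\dagger$ is then within $\epsilon$ of $U$ at energy $mE$. ∎
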